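# The Price of Robust Cutpoints for Random Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the logical analysis of numerical data, the cutpoints used for binarization should be few, and they should be robust, that is, far from the data. We determine how many extra cutpoints robustness costs when the observations are random. Away from explicit thresholds, the worst-case cost over all labellings is a factor that either grows like a power of the sample size or converges to an integer, and every positive integer occurs. If the labels are noisy, or are given by an oblique boundary, the greatest possible robustness is asymptotically free. If they are given by a union of boxes, it costs polynomially many cutpoints and slows learning.

*Keywords:* Logical analysis of data, Cutpoints, Robustness, Discretization, Random point sets

## 1. Cutpoints for numerical data

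### 1.1. Binarization

Let $X\subseteq[0,1]^d$ be a set of $m$ *observations* and let $b:X\to\{0,1\}$ be a *labelling*. Two observations with different labels form an *opposite pair*. A *cutpoint* $(j,a)$ consists of an attribute $j\in\{1,\dots,d\}$ and a real value $a$. It defines the binary attribute $\mathbb I[x_j\ge a]$, and it *separates* two observations if this binary attribute differs on them. A set of cutpoints divides the cube into boxes, called *cells*, and it *separates $b$* if every opposite pair is separated by one of its members.

The logical analysis of data (LAD) treats numerical data by choosing such a set and then building a classifier that is constant on each cell [5, 6]. We write $K(b)$ for the least number of cutpoints that separate $b$. Computing $K(b)$ is a set-covering problem [5]. For approximation and exact algorithms, see [7, 9, 10].

### 1.2. Robustness

Let $\Gamma=(\gamma_1,\dots,\gamma_d)$ have positive entries. The cutpoint $(j,a)$ is *$\Gamma$-robust* if $|x_j-a|\ge\gamma_j$ for all $x\in X$. When $\Gamma$ is understood we say that the value $a$ is *robust for attribute $j$*. Let $K_\Gamma(b)$ be the least number of $\Gamma$-robust cutpoints that separate $b$, or $\infty$ if no set of them does. We call $b$ *feasible* if $K_\Gamma(b)<\infty$. Allowing only the usual candidate cutpoints, midway between successive attribute values, changes neither $K$ nor $K_\Gamma$.

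Anthony and Ratsaby [2] proved a generalization error bound that improves as the cutpoints become more robust and as they become fewer. They pointed out that the two aims may conflict, and proposed a weighted greedy algorithm to balance them. For arbitrary data the conflict can be extreme. The observations $(1/2+(-1)^i\delta,\ i/m)$, labelled by the parity of $i$, have $K=1$, but $K_\Gamma=m-1$ if $\gamma_1>\delta$ and $\gamma_2\le1/(2m)$.

The bound of [2], however, concerns random samples. This raises the question answered here: *if the observations are random, how much larger than $K$ can $K_\Gamma$ be?*

### 1.3. Random observations

The closest earlier work is that of Har-Peled and Jones [8]. They showed that, up to logarithmic factors, $m^{2/(d+1)}$ hyperplanes are necessary and sufficient to separate $m$ uniform random points from one another. We use two of their ideas: upper bounds come from a coarse grid followed by repairs, and lower bounds come from close pairs of points. Their problem involves neither labels nor robustness.

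The most robust single cut of an unlabelled sample is studied in [3]. The integers in our main theorem have an origin similar to those in the two-point concentration theorems for scan statistics and random geometric graphs [11, 12]. We know of no earlier estimate of $K_\Gamma$ for random data.

## 2. Measuring the price of robustness

### 2.1. The probabilistic framework

Throughout, $d\ge2$ is fixed, and the observations are drawn independently from a continuous, strictly positive density $f$ on $[0,1]^d$. The attributes need not be independent. Let $f_j$ be the density of attribute $j$, and let $M_j=\max f_j$.

Distances are measured in the maximum norm. An event holds *with high probability* if its probability tends to $1$ as $m\to\infty$. For a random variable $V$, we write $V=m^{\alpha+o(1)}$ if $\ln V/\ln m\to\alpha$ in probability. Implied constants may depend on all the fixed parameters, but not on $m$.

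### 2.2. Levels, and the price

The robustness that we demand will depend on $m$.

**Definition 2.1.** *Let $\tau_m=\max_j 2mM_j\gamma_j$. We say that $\Gamma=\Gamma(m)$ has level $t$ if $\tau_m/\ln m\to t$ and $\tau_m$ is bounded away from zero.*

For a uniformly distributed attribute and $\gamma_j=t\ln m/(2m)$, a given candidate cutpoint is robust with probability $m^{-t+o(1)}$. Level $0$ includes the mild demand $\gamma_j=c/m$, which discards only a fixed proportion of the candidates.

**Definition 2.2.** *For a positive integer $k$, the price of robustness is*
$$\Pi(k)=\frac1k\max\{K_\Gamma(b): b\text{ is feasible and }K(b)\le k\}.$$

The labelling here may be chosen after the observations have been seen. An upper bound on $\Pi$ therefore applies however the labels are produced.

## 3. The main results

### 3.1. Arbitrary labellings

For $0\le t<(d-1)/(d+1)$, define
$$\kappa_0=\frac2{d+1},\qquad \kappa_1=\frac{3+t}{2d+1},\qquad \kappa_R=\frac{1-t+2t(R-1)}{1+(d-1)(R-1)}\quad(R\ge2).$$
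The restriction on $t$ gives
$$1-t>\kappa_0>\kappa_1>\kappa_2>\cdots,\qquad \lim_{R\to\infty}\kappa_R=\frac{2t}{d-1}.$$
By the grid argument of [8], no labelling needs more than $m^{\kappa_0+o(1)}$ cutpoints, so larger values of $k$ need not be considered.

**Theorem 3.1.** *Suppose that $\Gamma$ has level $t$, where $0\le t<(d-1)/(d+1)$. Let $R$ be a positive integer and let $\epsilon>0$. With high probability, both of the following hold.*

*(a) Every feasible labelling $b$ satisfies $K_\Gamma(b)\le R\,K(b)+m^{\kappa_R+\epsilon}$.*

*(b) For every positive integer $k\le m^{\kappa_{R-1}-\epsilon}$, some feasible labelling $b$ satisfies $K(b)\le k$ and $K_\Gamma(b)\ge Rk$.*

*Consequently, if $k=m^{\kappa+o(1)}$ with $\kappa_R<\kappa<\kappa_{R-1}$, then*
$$\Pi(k)\to R\quad\text{in probability.}$$

As a function of $\kappa$, the limiting price is thus a staircase with one step for each positive integer. Part (b), applied with $R+1$, shows that the exponent $\kappa_R$ in (a) cannot be lowered.

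For example, take $d=2$ and $\gamma_1=\gamma_2=c/m$, with $c>0$ as small as we please. The limiting price is $1$ for $3/5<\kappa<2/3$, it is $2$ for $1/2<\kappa<3/5$, and it is $R$ for $1/R<\kappa<1/(R-1)$ when $R\ge3$.

Below the point where the steps accumulate, the price is polynomial.

**Theorem 3.2.** *Suppose that $\Gamma$ has level $t$, where $0<t<(d-1)/(d+1)$. If $k=m^{\kappa+o(1)}$ is a positive integer and $0\le\kappa\le 2t/(d-1)$, then*
$$\Pi(k)=m^{(2t-(d-1)\kappa)/d+o(1)}.$$

### 3.2. Labels drawn from a fixed distribution

Now suppose, as in [2], that the labelled observations are drawn independently from a fixed distribution. Let $\eta(x)$ be the probability of label $1$ at $x$. We consider three cases.

- *Noisy labels.* We have $0<\eta<1$ on a set of positive volume.
- *An oblique boundary.* We have $\eta=\mathbb I[A]$, and the set $N_\rho$ of points of the cube within distance $\rho$ of the boundary of $A$ has volume $O(\rho)$. Near some interior point of the cube, $A$ coincides with $\{g\ge0\}$, where $g$ is continuously differentiable, vanishes at that point, and has at least two non-zero partial derivatives there. Balls in the cube are examples, as are polytopes with a facet not perpendicular to an axis.
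- *A union of boxes.* We have $\eta=\mathbb I[A]$, where $A$ is a finite union of axis-parallel boxes and has volume strictly between $0$ and $1$. These are the targets that LAD can represent exactly.

Let $\gamma^*$ be the largest $\gamma$ for which the sample is feasible with $\Gamma=(\gamma,\dots,\gamma)$, and let $K^*$ be the corresponding value of $K_\Gamma$. The *error* of a classifier is its probability of misclassifying a new labelled observation.

**Theorem 3.3.** *Suppose, in addition, that each attribute is uniformly distributed on $[0,1]$. Then the following hold, with limits taken in probability.*

*(a) For noisy labels,*
$$\frac{2m\gamma^*}{\ln m}\to\frac{d-2}{d},\qquad K=m^{2/(d+1)+o(1)},\qquad \frac{K^*}{K}\to1.$$

*(b) For an oblique boundary,*
$$\frac{2m\gamma^*}{\ln m}\to\frac{d-1}{d+1},\qquad K=m^{2/(d+2)+o(1)},\qquad \frac{K^*}{K}\to1.$$

*(c) For a union of boxes,*
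$$\frac{2m\gamma^*}{\ln m}\to\frac{d-1}{d+1},\qquad K=O(1),\qquad K^*=m^{\frac{2(d-1)}{d(d+1)}+o(1)}.$$
*In case (c), for each $\epsilon>0$, with high probability every classifier built on $\gamma^*$-robust cutpoints has error at least $m^{-2/(d+1)-\epsilon}$, whereas every classifier that fits the sample using $K$ cutpoints has error $O(\ln m/m)$.*

In the first two cases there is asymptotically no trade-off: a single set of cutpoints has exactly the greatest robustness and almost the least size. In the third, maximizing robustness makes the rate of learning deteriorate with $d$, even if the target depends on only one attribute. The theorem also explains our restriction on $t$. Above level $(d-1)/(d+1)$, with all $\gamma_j$ equal, these samples are not feasible at all.

## 4. Cutpoint selection

The upper bounds come from a polynomial-time procedure that converts any separating set into a robust one.

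For each attribute $j$, the non-robust values form a finite union of disjoint open intervals $B=(a^-,a^+)$, which we call *bands*. The ends of a band are robust. An observation $x$ *lies in* $B$ if $x_j\in B$, and a pair lies in $B$ if both its members do.

The input is a feasible labelling $b$, a set $\mathcal A$ of cutpoints that separates $b$, and an initial set $\mathcal B_0$ of robust cutpoints. An opposite pair is *open* if $\mathcal B_0$ does not separate it.

`Robust Rounding`

1. Let $\mathcal B$ consist of $\mathcal B_0$ and the robust members of $\mathcal A$.
2. For each non-robust member of $\mathcal A$, consider the two ends of its band. If one end separates all the open pairs that this member separates, add that end to $\mathcal B$. Otherwise add both ends.
3. While some opposite pair is not separated by $\mathcal B$, add a robust cutpoint that separates it.
4. Output $\mathcal B$.

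**Lemma 4.1.** *(a) Every pair treated in step 3 is open and lies in the band of a member of $\mathcal A$.*

*(b) If a member of $\mathcal A$ requires both ends of its band $B$ in step 2, then either an open pair lies in $B$, or two disjoint open pairs each have a member in $B$.*

**Proof:** A pair treated in step 3 is open, and is separated by some non-robust member of $\mathcal A$. Since step 2 did not separate the pair, both ends of that member's band were added, and neither separates it. So the pair lies in the band.

For (b), let the cutpoint be $(j,a)$ and suppose that no open pair lies in $B=(a^-,a^+)$. Since $a^-$ does not suffice, there is an open pair with $a^-<x_j<a<a^+<y_j$. Since $a^+$ does not suffice, there is one with $y'_j<a^-<a\le x'_j<a^+$. These four observations are distinct. □

Say that the robust values are *$w$-dense* if, for each attribute, every closed subinterval of $[0,1]$ of length $w$ contains one. Observations at distance at least $w$ can then be separated by a robust cutpoint, and observations in the same band differ by less than $w$ in the attribute concerned.

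Given $w$ and a positive integer $q$, call two observations *close* if their distance is at most $2/q$. We need the following counts, which depend on neither $b$ nor $\Gamma$.

- $F_r$ is the number of pairs $(j,T)$ such that $T$ is a forest on some of the observations, with $r$ edges and no isolated vertices, whose edges are close pairs and whose vertices are all within $w$ of one another in attribute $j$.
- $Y$ is the number of tuples $(j,x,y,x',y')$ such that the four observations are distinct, the pairs $\{x,y\}$ and $\{x',y'\}$ are close, and $|x_j-x'_j|\le w$.

**Lemma 4.2.** *Suppose that the robust values are $w$-dense and $q\le1/w$. Then every feasible $b$ satisfies*
$$K_\Gamma(b)\le K(b)+dq+2F_1+Y, \tag{1}$$
$$K_\Gamma(b)\le R\,K(b)+dq+F_{R-1}\qquad(R\ge2), \tag{2}$$
$$K_\Gamma(b)\le dq+K(b)\left(2+r+rF_r^{1/r}\right)\qquad(r\ge1). \tag{3}$$

**Proof:** Form $\mathcal B_0$ by choosing, for each attribute, a robust value in each interval $[(i-1)/q,i/q]$. Observations in the same cell of $\mathcal B_0$ are close. Run the procedure with $|\mathcal A|=K(b)$.

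For each band $B$ and each cell of $\mathcal B_0$, join the observations lying in both by a tree. Let $I(B)$ be the total number of edges obtained for $B$. Any $r$ of these edges form a forest counted by $F_r$, so
$$\sum_B\binom{I(B)}r\le F_r. \tag{4}$$

Charge each cutpoint added in step 2 to its band. Charge each one added in step 3 to a band $B$ given by Lemma 4.1(a). Such a cutpoint strictly refines the current partition of the observations lying in $B$ and in one particular cell of $\mathcal B_0$. This can happen at most $I(B)$ times. Hence $B$ is charged at most $2+I(B)$, and only bands containing members of $\mathcal A$ are charged.

For $R\ge2$ and every integer $I\ge0$, we have $2+I\le R+\binom I{R-1}$. With (4), this gives (2). Since $\binom Ir\ge(I/r)^r$ for $I\ge r$, (4) also gives $I(B)\le r+rF_r^{1/r}$, and hence (3).

For (1), a band with $I(B)\ge1$ is charged at most $1+2I(B)$. A band with $I(B)=0$ contains no open pair. By Lemma 4.1(b), its charge is at most the number of members of $\mathcal A$ in it, unless two disjoint close pairs each have a member in it. There are at most $Y$ such exceptional bands, and each is charged at most $2$. Summing, and using (4) with $r=1$, gives (1). □

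The same proof bounds the output for any input $\mathcal A$, with $|\mathcal A|$ in place of $K(b)$. The procedure can therefore be run after any heuristic for minimizing the number of cutpoints.

## 5. Proofs of the main results

We first locate the robust values, and then estimate the quantities in Lemma 4.2. For the lower bounds we find many opposite pairs of which no two are separated by the same robust cutpoint. In each proof, $\epsilon>0$ is sufficiently small in terms of the other fixed parameters.

### 5.1. Where the robust values lie

**Lemma 5.1.** *Suppose that $\Gamma$ has level $t<1$.*

*(a) With high probability, the robust values are $w$-dense for $w=m^{t-1+\epsilon}$.*

*(b) Suppose that $t>\epsilon$, and put $v=m^{t-1-\epsilon}$. Let $j$ attain the maximum in Definition 2.1, and let $J\subseteq(0,1)$ be a closed interval on which $f_j>(1-\epsilon)M_j$. Conditional on the positions of any fixed number $h$ of the observations, the probability that $[c-v,c+v]$ contains a value robust for $j$ is $o(1)$, uniformly in those positions and in $c\in J$.*

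**Proof:** (a) Divide $[0,1]$ into $\lceil2/w\rceil$ equal parts. It suffices to find a robust value in every part, for every attribute. Put $s_j=(t+\epsilon/2)\ln m/(mM_j)$, so that $s_j\ge2\gamma_j$ for large $m$. Each part contains $m^{t+\epsilon+o(1)}$ disjoint open intervals of length $s_j$. The midpoint of such an interval is robust if the interval contains no observed value of attribute $j$.

Suppose first that the number of observations is Poisson with mean $m$. The intervals are then empty independently, each with probability at least $m^{-t-\epsilon/2}$. So a given part fails with probability at most $\exp(-m^{\epsilon/2+o(1)})$. Conditioning on exactly $m$ observations multiplies probabilities by at most $e\sqrt m$, and a union bound completes the proof.

(b) Choose $O(mv)$ points in $[c-v,c+v]$ so that every point of this interval is within $1/m$ of one of them. If the interval contains a robust value, then the open interval of radius $\gamma_j-1/m$ about one of the chosen points contains no observed value. By continuity, $f_j\ge(1-\epsilon)M_j$ on all these intervals when $m$ is large. The conditional probability is therefore at most
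$$O(mv)\exp\bigl(-(m-h)(1-\epsilon)M_j(2\gamma_j-2/m)\bigr)=m^{-\epsilon(1-t)+o(1)}.$$
□

### 5.2. The upper bounds

**Lemma 5.2.** *If $mw\ge1$, then for each fixed $r$,*
$$\mathbb EF_r=O\left(w^{-1}\bigl((mw)^2q^{1-d}\bigr)^r\right),\qquad \mathbb EY=O\left(m^4wq^{-2d}\right).$$

**Proof:** A forest counted by $F_r$ has $h\le2r$ vertices. For each $h$, there are $O(m^h)$ choices of the indices and the forest. The condition on attribute $j$ defines a set of volume $O(w^{h-1})$. Because there are no cycles, the edge conditions define a set of volume $O(q^{-r})$ in each other attribute. As $f$ is bounded, the contribution is $O(w^{-1}(mw)^hq^{-(d-1)r})$, which is greatest for $h=2r$.

For $Y$, there are $O(m^4)$ choices of indices. The two close pairs contribute a factor $O(q^{-2d})$, and the condition $|x_j-x'_j|\le w$ contributes $O(w)$. □

**Proof of Theorem 3.1(a):** Take $w=m^{t-1+\epsilon}$ and $q=\lceil m^{\kappa_R}\rceil$. Since $\kappa_R<1-t$, we have $q\le1/w$ for large $m$. So Lemma 4.2 applies with high probability, by Lemma 5.1(a).

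For $R\ge2$, the definition of $\kappa_R$ says that
$$1-t+(R-1)\bigl(2t-(d-1)\kappa_R\bigr)=\kappa_R. \tag{5}$$
Hence $\mathbb EF_{R-1}=O(m^{\kappa_R+(2R-3)\epsilon})$. For $R=1$ we have
$$\mathbb EY=O\left(m^{3+t-2d\kappa_1+\epsilon}\right)=O\left(m^{\kappa_1+\epsilon}\right)$$
and, because $d\kappa_1>d\kappa_2=1+t$,
$$\mathbb EF_1=O\left(m^{1+t-(d-1)\kappa_1+\epsilon}\right)=O\left(m^{\kappa_1+\epsilon}\right).$$
By Markov's inequality and (1) or (2), with high probability every feasible $b$ has $K_\Gamma(b)\le RK(b)+m^{\kappa_R+2R\epsilon}$. Since $\epsilon$ is arbitrarily small, the result follows. □

The next proposition contains the upper bound in Theorem 3.2.

**Proposition 5.3.** *Let $\Gamma$ have level $t$, let $k=m^{\kappa+o(1)}$, and put $\sigma=(\kappa+2t)/d$. Suppose that $0\le\kappa\le\sigma<1-t$. For each $\delta>0$, with high probability, every feasible $b$ with $K(b)\le k$ has $K_\Gamma(b)\le m^{\sigma+\delta}$.*

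**Proof:** Take $w=m^{t-1+\epsilon}$ and $q=\lceil m^\sigma\rceil$. By Lemma 5.2 and Markov's inequality, $F_r^{1/r}\le m^{2/r}(mw)^2q^{1-d}$ with high probability. Then (3) gives $K_\Gamma(b)\le m^{\sigma+2\epsilon+2/r+o(1)}$. Take $r$ large and $\epsilon$ small. □

Decreasing the entries of $\Gamma$ preserves $w$-density. The upper bounds just proved therefore hold simultaneously for all $\Gamma'\le\Gamma$, even if $\Gamma'$ depends on the sample.

### 5.3. The lower bounds

We use the second moment and deletion methods (see [1]) in the following form. Let $z_1,\dots,z_m$ be the observations, with or without their independently drawn labels, and fix $h$. Suppose that we are given a finite set of *sites* and, for each site $c$, a measurable set $E_c$ of $h$-tuples. These may depend on $m$. A *configuration* is a pair $(I,c)$, where $I$ is an $h$-tuple of distinct indices and $z_I\in E_c$. When no sites are specified, there is just one. Some rule, which may depend on the whole sample, declares certain configurations to be *spoiled*.

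**Lemma 5.4.** *Suppose that the expected number $\Lambda$ of configurations tends to infinity. Suppose also that, conditional on $z_I$, and uniformly in $I$, $c$ and $z_I\in E_c$:*

- *the expected number of other configurations sharing an index with $I$ is $o(1)$; and*
- *the probability that $(I,c)$ is spoiled is $o(1)$.*

*Then, with high probability, there are at least $\Lambda/2$ unspoiled configurations.*

**Proof:** Let $Z$ count the configurations. Disjoint tuples of indices behave independently, so $\mathbb EZ^2\le\Lambda^2+(1+o(1))\Lambda$. By Chebyshev's inequality, $Z/\Lambda\to1$ in probability. The expected number of spoiled configurations is $o(\Lambda)$, and Markov's inequality completes the proof. □

When checking these conditions, we call the observations indexed by $I$ *old* and the others *new*.

For the rest of this subsection, $\Gamma$ has level $t<(d-1)/(d+1)$. For each $m$, number the attributes so that attribute $1$ attains the maximum in Definition 2.1. Fix an interval $J$ of positive length as in Lemma 5.1(b), and put
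$$w=m^{t-1+\epsilon},\qquad v=\begin{cases}m^{t-1-\epsilon}&\text{if }t>0,\\ c_0/m&\text{if }t=0.\end{cases}$$
In the second case the constant $c_0\in(0,1]$ is chosen so that $2v\le\gamma_1$. In both cases $mv$ is bounded away from zero. By Lemma 5.1(a), we may assume that the robust values are $w$-dense when constructing labellings.

Call $c\in J$ *good* if:

- $[c-v,c+v]$ contains no value robust for attribute $1$; and
- the cutpoint $(1,c)$ separates no two observations at distance less than $w$.

**Lemma 5.5.** *Condition on the positions of a fixed number of observations. Suppose that they are pairwise more than $w$ apart, and that one of them has its first attribute in $(c-v,c+v)$. Then $c$ is good with probability $1-o(1)$, uniformly in $c\in J$ and in those positions.*

**Proof:** The first condition follows from Lemma 5.1(b) if $t>0$. If $t=0$, it is forced by the given observation, since $2v\le\gamma_1$. The expected number of pairs violating the second condition is $O(mw^d+m^2w^{d+1})$, which is $o(1)$ because $1-t>2/(d+1)$. □

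The *stripe labelling* defined by values $c_1,\dots,c_l$ is
$$b(x)=|\{i:x_1\ge c_i\}|\bmod2.$$
It has $K(b)\le l$. If all the $c_i$ are good, then the members of every opposite pair are at distance at least $w$, and so $b$ is feasible.

**Proof of Theorem 3.1(b) for $R=1$:** Put $\rho=m^{-\kappa_0-\epsilon}$. A configuration is a pair $(x,y)$ with $\rho/2\le y_j-x_j\le\rho$ for all $j$. It is spoiled if one of its members is within $\rho$, in some attribute, of a member of another configuration.

Here $\Lambda=\Theta(m^2\rho^d)=\Theta(m^{\kappa_0-d\epsilon})$. The expected number of other configurations with an old member is $O(m\rho^d)=o(1)$. The expected number of entirely new ones that spoil the given one is $O(\rho\Lambda)=o(1)$. So Lemma 5.4 applies.

Take any $k$ unspoiled configurations. No cutpoint separates two of these pairs. Since $\rho/2\ge w$, each pair is separated by a robust cutpoint $(1,c_i)$. The stripe labelling defined by $c_1,\dots,c_k$ makes all $k$ pairs opposite, so $K(b)=K_\Gamma(b)=k$. As $\epsilon$ is arbitrarily small, the assertion follows. □

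**Proof of Theorem 3.1(b) for $R\ge2$:** We look for $R$ pairs that are all separated by one cutpoint, but of which a robust cutpoint can separate at most one. One pair will extend to the left of a band, one will extend to the right, and the other $R-2$ will lie inside it.

*Parameters.* Put $\kappa=\kappa_{R-1}$ and
$$\rho=m^{-\kappa},\qquad \mu=m^2v^2\rho^{d-1},\qquad \nu=m^{-\epsilon}\min\{1,m^2v\rho^d\},\qquad u=v\nu/\mu.$$
Since $2t/(d-1)<\kappa<1-t$, both $\mu$ and $v/\rho$ are at most $m^{-\epsilon}$. Thus, for large $m$,
$$\mu\le\nu\le m^{-\epsilon},\qquad v\le u\le\rho,\qquad w<\rho/2.$$

Write $v=\theta m^{t-1}$, where $m^{-\epsilon}\le\theta\le1$. We claim that
$$\theta^{2R-3}m^{\kappa-2\epsilon}\le\frac{\nu^2\mu^{R-2}}v\le m^{\kappa-2\epsilon}. \tag{6}$$
Indeed, $m^2v\rho^d=\theta m^{d(\kappa_2-\kappa)}$. If $R=2$, this is less than $1$, and
$$\nu^2/v=\theta m^{3+t-2d\kappa_1-2\epsilon}=\theta m^{\kappa_1-2\epsilon}.$$
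If $R\ge3$, it is at least $\theta$, so $\theta m^{-\epsilon}\le\nu\le m^{-\epsilon}$. In that case (5), applied to $\kappa_{R-1}$, gives $\mu^{R-2}/v=\theta^{2R-5}m^\kappa$. This proves (6).

*Configurations.* The sites form a maximal arithmetic progression in $J$ with difference $2v$. Let
$$Q_i=\left[\frac{2i-1}{2R+1},\frac{2i}{2R+1}\right]\qquad(1\le i\le R).$$
A configuration at $c$ consists of $R$ ordered pairs of observations. The $i$th pair $(x,y)$ must satisfy
$$x_j\in Q_i,\qquad \rho/2\le y_j-x_j\le\rho\qquad(2\le j\le d),$$
together with
$$\begin{aligned}
c-u&<x_1<c<y_1<c+v&&\text{if }i=1,\\
c-v&<x_1<c<y_1<c+u&&\text{if }i=2,\\
c-v&<x_1<c<y_1<c+v&&\text{if }i\ge3.
\end{aligned}$$
Let $p_1=p_2=\nu$, and let $p_i=\mu$ for $i\ge3$. Since $\nu=m^2uv\rho^{d-1}$, two given observations qualify as the $i$th pair at $c$ with probability $\Theta(p_i/m^2)$. There are $\Theta(1/v)$ sites, so $\Lambda=\Theta(\nu^2\mu^{R-2}/v)$. By (6),
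$$\Lambda=\Omega\left(m^{\kappa-(2R-1)\epsilon}\right),\qquad \rho\Lambda=o(1). \tag{7}$$

A configuration at $c$ is spoiled if any of the following holds:

(S1) $c$ is not good;

(S2) another configuration has its site within $3\rho$ of $c$;

(S3) one of its members is within $\rho$, in some attribute $j\ge2$, of a member of another configuration.

*Spoiling is unlikely.* Condition on a configuration at $c$. Its members are pairwise more than $w$ apart, so (S1) has probability $o(1)$ by Lemma 5.5.

Consider the $i$th pair of another configuration, at a site $c'$. There are three possibilities.

- Both members are new. The expected number of choices is $O(p_i)$.
- Exactly one member is old. The expected number of choices is $O(mu\rho^{d-1})$ for $i\le2$ and $O(mv\rho^{d-1})$ for $i\ge3$. In each case this is $O(p_i/(mv))=O(p_i)$.
- Both members are old. The conditions on attribute $2$ then force the pair to be the old $i$th pair, in the same order. One of its members has its first attribute strictly within $v$ of both $c$ and $c'$, so $c'=c$.

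Different pairs use different new observations, so these bounds multiply. Another configuration at $c$ must have a pair that is not entirely old, and the expected number of such configurations is therefore $O(\nu)$. At each site $c'\ne c$, the expected number is $O(\nu^2\mu^{R-2})$. There are $O(\rho/v)$ sites within $3\rho$ of $c$. Hence the expected number of configurations causing (S2) is $O(\nu+\rho\Lambda)=o(1)$.

A configuration at any more distant site is entirely new, because $u\le\rho$. This verifies the first condition of Lemma 5.4. Finally, confining attribute $j\ge2$ of one member to a given interval of length $2\rho$ reduces the expected number of entirely new configurations to $O(\rho\Lambda)$. So (S3) also has probability $o(1)$, and Lemma 5.4 applies.

*The labelling.* Take any $k\le\Lambda/2$ unspoiled configurations, and let $b$ be the stripe labelling defined by their sites. These sites are good, so $b$ is feasible, and $K(b)\le k$. Since (S2) fails, each of the $Rk$ pairs straddles exactly one of the sites, and is therefore opposite.

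A cutpoint for an attribute $j\ge2$ separates at most one of these pairs. For pairs in different configurations this is because (S3) fails. For pairs in the same configuration it is because the intervals $Q_i$ are well separated.

A robust cutpoint $(1,a)$ can separate pairs in at most one configuration, since (S2) fails. If that configuration has site $c$, then $a\notin[c-v,c+v]$. When $a<c-v$ only the first pair can be separated, and when $a>c+v$ only the second.

Thus $K_\Gamma(b)\ge Rk$. The assertion follows from (7), since $\epsilon$ is arbitrarily small. □

**Proof of Theorem 3.2:** Put $\sigma=(\kappa+2t)/d$, so that $\kappa\le\sigma\le2t/(d-1)<1-t$. We must show that $k\Pi(k)=m^{\sigma+o(1)}$. The upper bound is Proposition 5.3.

For the lower bound, spread $k$ sites evenly over $J$. They are more than $2v$ apart. Define $\rho$ by
$$km^2v^2\rho^d=m^{-\epsilon}.$$
Then $1/\rho=m^{\sigma-\epsilon/d+o(1)}$, so $\rho\to0$ and $w<\rho/2$ for large $m$. Fix a closed box $Q\subseteq(0,1)^{d-1}$ of positive volume. A configuration at $c$ is a single pair $(x,y)$ with
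$$c-v<x_1<c<y_1<c+v,\qquad (x_2,\dots,x_d)\in Q,\qquad \rho/2\le y_j-x_j\le\rho\quad(j\ge2).$$
It is spoiled if (S1) or (S3) holds. We have
$$\Lambda=\Theta(km^2v^2\rho^{d-1})=\Theta(m^{-\epsilon}/\rho)=\Omega(m^{\sigma-2\epsilon}).$$

Another configuration with an old member has the same site and exactly one old member. The expected number of these is $O(mv\rho^{d-1})$. This is $o(1)$, because $(mv\rho^{d-1})^2\le m^2v^2\rho^d\le m^{-\epsilon}$. Lemma 5.5 deals with (S1), and entirely new configurations cause (S3) with probability $O(\rho\Lambda)=o(1)$. So Lemma 5.4 applies.

Let $b$ be the stripe labelling defined by the sites of the unspoiled configurations. It is feasible, $K(b)\le k$, and every unspoiled pair is opposite. No robust cutpoint for attribute $1$ separates any of these pairs, and a cutpoint for another attribute separates at most one. Hence $K_\Gamma(b)\ge\Lambda/2$ with high probability. □

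### 5.4. Labels drawn from a fixed distribution

We now prove Theorem 3.3. Put $D=d$ for noisy labels and $D=d+1$ in the other two cases, and let $t^*=1-2/D$. In this subsection, level $t>0$ refers to the choice $\gamma_1=\dots=\gamma_d=t\ln m/(2m)$.

For a union of boxes, the grid formed by the faces of the boxes has two adjacent cells with different labels. After renumbering the attributes, there is therefore a closed box
$$U=[c-s,c+s]\times Q_0\subseteq(0,1)^d \tag{8}$$
of positive volume on which the label takes one value for $x_1<c$ and the other for $x_1>c$.

**Lemma 5.6.** *As $\rho\to0$, the expected number of opposite pairs within distance $\rho$ is $O(m^2\rho^D)$. There is a closed box $U\subseteq(0,1)^d$ such that the expected number of these pairs whose member labelled $1$ is in $U$ is $\Theta(m^2\rho^D)$.*

*For noisy labels and for an oblique boundary, the latter expectation becomes $O(m^2\rho^{D+1})$ if a given attribute of one member is also confined to an interval of length $2\rho$, uniformly in the interval.*

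**Proof:** For noisy labels, both upper bounds follow from the boundedness of $f$. Choose $U$ with $\int_U\eta(1-\eta)>0$. Lebesgue's differentiation theorem and dominated convergence give
$$(2\rho)^{-d}\int_U\int_{\|y-x\|\le\rho}\eta(x)(1-\eta(y))f(x)f(y)\,dy\,dx\ \longrightarrow\ \int_U\eta(1-\eta)f^2>0.$$

In the other two cases, both members of such a pair lie in $N_\rho$, which has volume $O(\rho)$. This gives the first bound. For a union of boxes, the box (8) gives the lower bound.

For an oblique boundary, take a small box $U$ about the given point. We may assume that, on a neighbourhood of $U$, we have $A=\{g\ge0\}$ and two partial derivatives of $g$ are bounded away from zero. For a small constant $a>0$, the set $\{x\in U:0\le g(x)\le a\rho\}$ has volume $\Omega(\rho)$. For each $x$ in it, $g$ is negative on a fixed positive proportion of the cube of radius $\rho$ about $x$. This gives the lower bound.

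Finally, the members of the pairs being counted satisfy $|g|\le C\rho$ for a constant $C$. Given an attribute $j$, one of the two partial derivatives is in a direction other than $j$. Integrating first in that direction shows that the points of $U$ with $|g|\le C\rho$ and with $x_j$ in a given interval of length $4\rho$ have volume $O(\rho^2)$. This gives the last bound. □

**Proof of Theorem 3.3:**

*The greatest robustness.* Suppose that $0<t<t^*$, and put $w=m^{t-1+\epsilon}$. Then $m^2w^D\to0$, so with high probability no opposite pair is within distance $w$. By Lemma 5.1(a), the sample is feasible at level $t$ with high probability.

Now suppose that $t^*<t<1-1/d$, and put $v=m^{t-1-\epsilon}$. Let a configuration be an opposite pair within distance $v$ whose member $x$ labelled $1$ lies in $U$. It is spoiled if, for some $j$, a value robust for $j$ lies within $v$ of $x_j$.

Here $\Lambda=\Theta(m^2v^D)\to\infty$. The expected number of other configurations with an old member is $O(mv^d)=o(1)$. The attributes are uniform, so Lemma 5.1(b) applies to each of them, and spoiling has probability $o(1)$. By Lemma 5.4, with high probability there is an unspoiled pair, and no robust cutpoint separates it. Hence $2m\gamma^*/\ln m\to t^*$.

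*The least number of cutpoints.* For a union of boxes, the faces of the boxes give $K=O(1)$. In the other cases, use $q=\lceil m^{2/(D+1)}\rceil$ equally spaced cutpoints for each attribute, and one more for each opposite pair left unseparated. Lemma 5.6 gives $\mathbb EK=O(q+m^2q^{-D})=O(q)$.

For the lower bound, put $\rho=m^{-2/(D+1)-\epsilon}$. A configuration is an opposite pair within distance $\rho$ whose member labelled $1$ lies in $U$. It is spoiled if one of its members is within $\rho$, in some attribute, of a member of another configuration. Since $m\rho^d\to0$ and $m^2\rho^{D+1}\to0$, Lemmas 5.4 and 5.6 give $\Omega(m^{2/(D+1)-D\epsilon})$ unspoiled pairs with high probability. No cutpoint separates two of them. Thus $K=m^{2/(D+1)+o(1)}$.

*The price for noisy labels.* Choose $t$ with $t^*<t<(d-1)/(d+1)$. With high probability $\gamma^*\le t\ln m/(2m)$. Theorem 3.1(a) with $R=1$, and the remark after Proposition 5.3, give
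$$K\le K^*\le K+m^{\kappa_1+\epsilon}.$$
Since $K=m^{\kappa_0+o(1)}$ and $\kappa_1<\kappa_0$, we have $K^*/K\to1$.

*The price for an oblique boundary.* Put $\alpha=2/(d+2)$. Since $\alpha<1-t^*$, we can choose $t>t^*$ and $\delta,\epsilon>0$ so that
$$w=m^{t-1+\epsilon}\le m^{-\alpha-(4d+7)\delta}.$$
In this part of the proof, robust means $\gamma^*$-robust. With high probability the robust values are $w$-dense. Put
$$q=\lceil m^{\alpha-\delta}\rceil,\qquad \rho=2/q,\qquad L=\lceil m^{(d+2)\delta}\rceil,\qquad H=m^2\rho^{d+1}=\Theta\left(m^{\alpha+(d+1)\delta}\right).$$
Then $w\le1/(qL)$ for large $m$.

Parts of the boundary may be nearly perpendicular to an axis, and these need separate treatment. Call a value $z$ *heavy for $j$* if the section of $N_\rho$ at $x_j=z$ has $(d-1)$-dimensional volume greater than $L^2\rho$. If the interval $[(i-1)/q,i/q]$ contains a heavy value, then $N_{2\rho}$ contains the product of that interval with the section. As $N_{2\rho}$ has volume $O(\rho)$, there are $O(q/L^2)$ such intervals.

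Form $\mathcal B_0$ from the following robust cutpoints.

- For each attribute, take one in every interval $[(i-1)/q,i/q]$.
- Divide each interval containing a heavy value, and each of its neighbours, into $L$ equal parts, and take one in every part. There are $O(q/L)$ of these.
- For each opposite pair within distance $\rho$ that differs by less than $\rho/L$ in some attribute, take one that separates it. The expected number of such pairs is $O(H/L)$.

Every open pair is now within distance $\rho$, and differs by at least $\rho/L>w$ in every attribute. So no open pair lies in a band. Also, no member of an open pair has a heavy value in any attribute, since a cutpoint of the second kind would then separate the pair.

Run `Robust Rounding` with $|\mathcal A|=K$. By Lemma 4.1, step 3 adds nothing, and
$$K^*\le K+|\mathcal B_0|+Y'.$$
Here $Y'$ counts the tuples $(j,x,y,x',y')$ in the definition of $Y$ for which $x,x'\in N_\rho$ and $x'_j$ is not heavy for $j$. Given $x$, the point $x'$ is confined to a set of volume at most $2wL^2\rho$. Therefore
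$$\mathbb EY'=O(H^2L^2w)=O\left(m^{2\alpha+(4d+6)\delta}w\right)=O(m^{\alpha-\delta}).$$
The quantities $q$ and $H/L$ are also $O(m^{\alpha-\delta})$. By Markov's inequality, $K^*\le K+m^{\alpha-\delta/2}$ with high probability. Since $K=m^{\alpha+o(1)}$, we have $K^*/K\to1$.

*The price for a union of boxes.* We have $2t^*/d<1-t^*$. So Proposition 5.3, with $k$ constant and $t$ slightly greater than $t^*$, gives $K^*\le m^{2t^*/d+\epsilon}$ with high probability.

For the reverse inequality, take $0<t<t^*$. Use the configurations in the proof of Theorem 3.2 with $k=1$, with the value $c$ from (8) as the only site, and with $Q$ inside the interior of $Q_0$. This site is admissible because attribute $1$ is uniform. Every such configuration is an opposite pair under the true labelling. Thus $\Omega(m^{2t/d-2\epsilon})$ cutpoints are needed at level $t$. With high probability $\gamma^*\ge t\ln m/(2m)$, so the same lower bound holds for $K^*$. Letting $t$ approach $t^*$ gives $K^*=m^{2t^*/d+o(1)}$.

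*The errors.* Again take $0<t<t^*$, and put $v=m^{t-1-\epsilon}$. By Lemma 5.1(b), with high probability no $\gamma^*$-robust value for attribute $1$ lies in $[c-v,c+v]$. A classifier built on $\gamma^*$-robust cutpoints then does not depend on $x_1$ within $[c-v,c+v]\times Q_0$. It is wrong on half of this box, so its error is $\Omega(v)$. Since $t^*-1=-2/(d+1)$, the stated lower bound follows.

On the other hand, $K\le k_0$ for a constant $k_0$. The classifiers built on at most $k_0$ cutpoints produce at most $(d(n+1))^{k_0}2^{2^{k_0}}$ labellings of $n$ points, so they form a class of finite VC-dimension. For such a class, with probability at least $1-\delta$, every member consistent with the sample has error $O((\ln m+\ln(1/\delta))/m)$ [4]. Taking $\delta=1/m$ completes the proof. □

## 6. Conclusions

For random observations, the trade-off between the number and the robustness of cutpoints has a definite form. The worst-case price is polynomial for labellings that need very few cutpoints, when the level is positive. It then descends through all the positive integers as the labellings become more complicated.

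For noisy labels and oblique boundaries, insisting on the greatest robustness costs asymptotically nothing. For the targets that LAD represents exactly, the same demand is harmful, so the caution in [2] that robustness must be weighed against the number of cutpoints is needed even for random data.

We have not determined the price at the thresholds $\kappa=\kappa_R$ themselves, where for $R\ge1$ Theorem 3.1 places it between $R$ and $R+1+o(1)$. It would also be interesting to know how the staircase changes when $d$ grows with $m$.
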